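# What Caution Must Know in Advance: The Learnable Reward Classes in Abstention Bandits with Unbounded Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one action can be arbitrarily costly, a learning agent needs a prior assumption to tell it where exploration is affordable. Liaw and Plaut (2025) showed that Lipschitz continuity suffices in a contextual bandit with an abstain option, and left open the relaxation of this assumption. We determine exactly how far it can be relaxed. An arbitrary class of rewards admits sublinear expected regret under every fixed input distribution if and only if it has an *envelope*: a single function that bounds the losses of each reward, up to a constant factor, wherever acting could pay off. Without an envelope, every agent that learns on point masses has arbitrarily fast-growing regret along a subsequence, on a fixed instance with subgaussian inputs. For almost sure regret, feedback can replace some of this prior knowledge. We characterize that case too, for Borel classes of locally Lipschitz rewards under Gaussian noise. For example, concave rewards are learnable in expectation in no dimension, and are learnable almost surely only in dimension one.

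## 1 INTRODUCTION

A controller for a vehicle or a chemical plant will eventually meet conditions unlike those it was trained on. Running it there may work well, or it may do more damage than any later success can repay. Declining to run it is safe, but reveals nothing about which would have happened.

Liaw and Plaut (2025) model this choice as a two-action contextual bandit. On input $x\in\mathbb R^n$, the agent either *abstains* and earns $0$, or *commits* and earns an unknown reward $f(x)\in(-\infty,1]$. They assume that $f$ is Lipschitz, and they commit only inside a slowly growing ball around the origin. This gives sublinear expected regret for every fixed input distribution. Relaxing Lipschitz continuity is the first future direction they list.

There are many candidate replacements. The reward might be concave, or analytic, or simply decrease with distance from the origin. None of these bounds the size of a loss in advance. Each does let the agent extrapolate, so one might hope that early feedback would reveal where the large losses lie. This raises the question: **which prior assumptions on the reward make cautious learning possible?**

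For expected regret, we show that extrapolation never suffices. A class is learnable exactly when one function $g$, fixed before any data arrive, satisfies $f\ge -C_f\,g$ for every $f$ in the class, at all inputs where some reward in the class is positive. Thus an agent must already possess an out-of-distribution (OOD) score, and a trusted region built from this score works whenever anything works. If the class contains the constant $1$ and is stable under small translations, the score can be taken to be a function of $\|x\|$.

Expected regret is sensitive to very unlikely events, so we also ask when regret can be sublinear with probability one. Here feedback does help. The only obstruction is a *lure tree*: an unending supply of inputs, each of which may be either profitable or arbitrarily costly, however precisely the earlier inputs have been measured.

**Contributions.**

1. We prove two impossibility results, based on envelopes and lure trees. They apply to every agent and use a fixed subgaussian input distribution.
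2. We give an algorithm that succeeds whenever the relevant obstruction is absent. This characterizes learnability in expectation for all classes, and almost sure learnability for Borel classes of locally Lipschitz rewards.
3. We apply the characterizations to monotone, concave and analytic rewards, and identify a broad family of classes for which the two notions coincide.

**Organization.** Section 3 defines the model and Section 4 proves the impossibility results. Section 5 gives the algorithm, the main theorem and its consequences. Section 6 outlines the proof, which Appendix A completes. Appendix B proves the consequences.

## 2 RELATED WORK

Earlier work on unbounded rewards typically either fixes one regularity assumption or allows all reward functions. We locate the boundary between these cases.

### 2.1 Caution under a fixed assumption

**Abstention.** The closest work is Liaw and Plaut (2025). Their first impossibility result concerns agents that explore without regard to the input, and needs $\mathbb E\|x\|=\infty$. Their second lets the input distribution depend on the horizon. Neither limits cautious agents under a fixed distribution. Our algorithm keeps their idea of a growing trusted region divided into bins.

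**Bounded losses or a mentor.** Zhao et al. (2024) obtain nearly minimax rates for Lipschitz bandits with unbounded inputs, assuming that the gaps between actions are bounded. Plaut et al. (2025) avoid catastrophe by querying a mentor.

### 2.2 Universal learning

**All reward functions.** Consistency for nonparametric contextual bandits goes back to Yang and Zhu (2002). Blanchard et al. (2023) show that, with finitely many actions, all bounded rewards can be learned under i.i.d. inputs. They also show that all *unbounded* rewards can be learned only if the inputs take finitely many values, following Hanneke (2021) and Blanchard et al. (2022). These papers vary the input process, whereas we vary the reward class. Like them, we choose each loss after fixing the time at which it is incurred.

**Trees and games.** Bousquet et al. (2021) introduced infinite trees and measurable Gale–Stewart strategies as tools for universal learning, and we use their measurability theorem. Tsir Cohen et al. (2026) apply this method to noiseless supervised learning with unbounded metric losses, using trees whose label gaps diverge. In our setting labels are noisy, observing one is itself the risk, and the agent can refuse any input. Our trees therefore record why an input must be tried and how precisely earlier inputs have been measured.

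### 2.3 Other related work

Kechris (1977) showed that an analytic set of integer sequences is either eventually dominated by one sequence or contains all branches of an infinitely branching tree. Corollary 6 adapts this dichotomy. The proof of Lemma 9 uses the standard device of *unfolding*, in which a player reveals a witness one digit at a time (Kechris, 1995, §21).

## 3 PRELIMINARIES

Let $\mathcal X=\mathbb R^n$, $\mathbb N=\{1,2,\dots\}$ and $a_+=\max\{a,0\}$. "Measurable" means universally measurable.

**Actions and rewards.** A *reward* is a Borel function $f:\mathcal X\to(-\infty,1]$. At step $t$ the agent sees $x_t$, abstains ($y_t=0$) or commits ($y_t=1$), and observes $r_t=y_tf(x_t)+\eta_t$. The noise variables are i.i.d., centered and $\sigma$-subgaussian, and are independent of the inputs and the agent's randomness. By *Gaussian noise* we mean $N(0,\sigma^2)$ with $\sigma>0$.

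**Input model.** Inputs are i.i.d. from a fixed distribution $\nu$. We call $\nu$ subgaussian if $\mathbb E e^{c\|x\|^2}<\infty$ for some $c>0$. The agent knows the noise law and a nonempty class $\mathcal F$ containing $f$, but it knows neither $f$ nor $\nu$. It may use any measurable randomized rule. It may also be told the horizon $T$, and is called *anytime* otherwise.

**Regularity.** Our results on expected regret assume nothing about $\mathcal F$. For almost sure regret, we call $\mathcal F$ *regular* if its members are locally Lipschitz and $\mathcal F=\{f_\theta:\theta\in\mathbb N^{\mathbb N}\}$ for a map $\theta\mapsto f_\theta$ that is continuous for locally uniform convergence. No uniformity of the Lipschitz constants is required. Every nonempty Borel subset of $C(\mathcal X)$ has such a parametrization (Kechris, 1995, §13).

**Objective.** The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(f(x_t)_+-y_tf(x_t)\big),$$
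a sum of nonnegative terms. A class is *learnable in expectation* if one agent achieves $\mathbb E[\mathrm{Reg}(T)]=o(T)$ for all $f\in\mathcal F$ and all $\nu$. This is the criterion of Liaw and Plaut. The class is *learnable in probability* if instead $\mathrm{Reg}(T)/T\to0$ in probability, and *learnable almost surely* if an anytime agent achieves this limit with probability one.

## 4 TWO OBSTACLES TO CAUTION

An agent that keeps seeing a possibly profitable input must eventually try it. Our first result shows that the time it waits defines an OOD score.

**Definition 1 (Envelope).** An *envelope* for $\mathcal F$ is a measurable $g:\mathcal X\to\mathbb N\cup\{\infty\}$ such that each $f\in\mathcal F$ has a constant $C_f\ge1$ with
$$f(x)\ge-C_f\,g(x)\ \text{ if } g(x)<\infty,\qquad f(x)\le0\ \text{ if } g(x)=\infty .$$

For Lipschitz rewards one can take $g(x)=\lceil1+\|x\|\rceil$. Throughout this section, $\Phi:\mathbb N\to\mathbb N$ is an arbitrary growth rate.

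**Theorem 1 (The need for an envelope).** *Suppose $\mathcal F$ has no envelope. Consider any agent with $\mathbb E[\mathrm{Reg}(T)]=o(T)$ whenever $f\in\mathcal F$ and $\nu$ is a point mass. Then there are $f\in\mathcal F$ and a subgaussian $\nu$ with $\mathbb E[\mathrm{Reg}(T)]\ge\Phi(T)$ for infinitely many $T$. This holds even without noise.*

*Proof.* Let $p_T(x)$ be the probability that the agent, run with horizon $T$ on the inputs $x,\dots,x$, commits at least once. The agent learns nothing about $f$ before its first commit, so $p_T$ does not depend on $f$. It is measurable by Fubini's theorem.

If $f(x)>0$ for some $f\in\mathcal F$, then the expected regret under $\nu=\delta_x$ is at least $(1-p_T(x))Tf(x)$. Hence $p_T(x)\to1$. Define
$$\tau(x)=\min\{k\in\mathbb N: k\ge\|x\|\text{ and }p_T(x)\ge\tfrac12\text{ for all }T\ge k\},$$
with $\min\emptyset=\infty$. Let $G(T)=2^{T^3+1}\Phi(T)$, $G(\infty)=\infty$ and $g=G\circ\tau$. Then every $f\in\mathcal F$ is nonpositive where $g=\infty$.

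Suppose a reward $f$ satisfies $f\ge-G(T)$ on $\{\tau\le T\}$ for all $T\ge T_0$. Then $f\ge-G(T_0)\,g$ wherever $g$ is finite. Since $g$ is not an envelope, some $f\in\mathcal F$ has no such $T_0$. Thus there are an infinite set $J\subseteq\mathbb N$ and points $z_T$ with
$$\tau(z_T)\le T,\qquad f(z_T)<-G(T)\qquad(T\in J).$$

Let $\nu$ put mass $2^{-T^2}$ on $z_T$ for each $T\in J$, and its remaining mass on the origin. Since $\|z_T\|\le T$, we have $\mathbb E e^{\|x\|^2/2}<\infty$. For $T\in J$, all $T$ inputs equal $z_T$ with probability at least $2^{-T^3}$. Given this event, the agent commits with probability at least $1/2$. Therefore $\mathbb E[\mathrm{Reg}(T)]\ge2^{-T^3-1}G(T)=\Phi(T)$. ∎

This proof adapts $\nu$ to the agent. For some natural classes, even a known standard Gaussian $\nu$ is hard.

**Proposition 2 (Known inputs).** *Let the noise be Gaussian and let $\nu$ have unbounded support. Suppose an agent has sublinear expected regret under $\nu$ when $f\equiv1$. Then there is a reward $f(x)=1-\sum_{k\ge1}\lambda_k(\|x\|-k)_+$, with all $\lambda_k\ge0$, for which $\mathbb E[\mathrm{Reg}(T)]\ge\Phi(T)$ infinitely often.*

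*Proof.* Since $\nu(\|x\|>k)>0$, there are horizons $T_1<T_2<\cdots$ such that, when $f\equiv1$, the run with horizon $T_k$ has positive probability of committing at an input of norm above $k$. Under Gaussian noise, the laws of a finite run under any two rewards are mutually absolutely continuous. So this probability is positive for every reward.

Let $D_k$ be the value of $\|x_t\|-k$ at the first such commit, or $0$ if there is none. Its law depends only on the reward in the ball of radius $k$, and hence only on $\lambda_1,\dots,\lambda_{k-1}$. Choose $\lambda_k$ inductively so that $\lambda_k\mathbb E[D_k]\ge\Phi(T_k)+1$. The claim follows from $\mathrm{Reg}(T_k)\ge\lambda_kD_k-1$. ∎

Both proofs may rely on rare events. The second obstacle forces large losses with probability tending to one.

**Definition 2 (Lure tree).** A *lure tree* for $\mathcal F$ assigns to each finite sequence $u$ of positive integers a point $z_u$ and a reward $h_u\in\mathcal F$ with $h_u(z_u)>0$, subject to the following condition. Given $m\in\mathbb N^{\mathbb N}$, write $z_k,h_k$ for the pair assigned to $(m_1,\dots,m_{k-1})$. For every $m$, some $f\in\mathcal F$ must satisfy, for all $k$,
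$$f(z_k)\le-m_k\qquad\text{and}\qquad|f(z_i)-h_k(z_i)|\le1/m_k\ \text{ for all } i<k.\tag{1}$$

The *lure* $h_k$ makes $z_k$ worth trying. The true reward imitates the lure at earlier points and is very negative at $z_k$. It matters that a single $f$ serves the whole infinite branch. Polynomials can serve every finite branch, yet they have an envelope.

**Theorem 3 (Lure trees force catastrophes).** *Let the noise be Gaussian and suppose $\mathcal F$ has a lure tree. Consider any agent with $\mathrm{Reg}(T)/T\to0$ in probability whenever $f\in\mathcal F$ and $\nu$ has finite support. Then there are $f\in\mathcal F$, a subgaussian $\nu$ and horizons $T_1<T_2<\cdots$ with*
$$\Pr[\mathrm{Reg}(T_k)\ge\Phi(T_k)]\ge1-3\cdot4^{-k}\quad\text{for all }k.$$

*Proof.* We choose a branch inductively. Given $m_1,\dots,m_{k-1}$, the tree supplies $z_k$ and $h_k$. Set $\nu_1=\delta_{z_1}$, and for $k\ge2$ set
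$$\nu_k=(1-\varepsilon_k)\nu_{k-1}+\varepsilon_k\delta_{z_k},\qquad\varepsilon_k=4^{-k}e^{-\|z_k\|^2}/T_{k-1}.$$
Under $(\nu_k,h_k)$, the point $z_k$ has positive mass and positive reward. By the law of large numbers and the assumption on the agent, the probability of committing there at least once tends to $1$. Choose $T_k$, larger than the earlier horizons, so that this event $E_k$ has probability at least $1-4^{-k}$ at horizon $T_k$. Then choose an integer
$$m_k\ge\max\{\Phi(T_k),\,4^k\sqrt{T_k}/\sigma\}.$$

Let $f$ satisfy (1) for the resulting branch, and let $\nu$ be the total variation limit of the $\nu_k$. Then $\mathbb E_\nu e^{\|x\|^2}<\infty$ and $\mathrm{TV}(\nu,\nu_k)\le\sum_{i>k}\varepsilon_i\le4^{-k}/T_k$.

Fix $k$. Let $\tilde f$ equal $f$, except that $\tilde f(z_k)=h_k(z_k)$. On the support of $\nu_k$ we have $|\tilde f-h_k|\le1/m_k$. By the chain rule, the KL divergence between the runs under $(\nu_k,h_k)$ and $(\nu_k,\tilde f)$ is at most $T_k/(2\sigma^2m_k^2)$. By Pinsker's inequality, their total variation distance is at most $4^{-k}$.

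Replacing $\tilde f$ by $f$ leaves $\Pr[E_k]$ unchanged, because the reward at $z_k$ is not observed until $E_k$ has occurred. Replacing $\nu_k$ by $\nu$ changes it by at most $T_k\,\mathrm{TV}(\nu,\nu_k)\le4^{-k}$. So $\Pr[E_k]\ge1-3\cdot4^{-k}$ under $(\nu,f)$. On $E_k$, a single step has regret at least $m_k\ge\Phi(T_k)$. ∎

## 5 ALGORITHM AND MAIN RESULT

We now show that there are no other obstacles. Algorithm 1 runs in epochs. In each epoch it scores the inputs, trusts those with small score, and divides the trusted region into bins. It commits in a bin until the observed net loss there exceeds a budget.

In *envelope mode*, the score is a fixed envelope $g$. In *landmark mode*, the score depends on feedback. When a commit produces an unexpectedly large loss, the agent stores its input as a *landmark*. It then keeps measuring the reward near that landmark, and uses the following objects to turn these measurements into scores.

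For $z\in\mathcal X^d$, write $f(z)=(f(z_1),\dots,f(z_d))$. A *box* is a product of bounded open intervals with rational endpoints. When $d=0$ there is a single trivial box.

**Definition 3 (Guard system).** A *guard* of arity $d\ge0$ is a measurable function $\rho(z,U,x)\in\mathbb N\cup\{\infty\}$ of a tuple $z\in\mathcal X^d$, a box $U\subseteq\mathbb R^d$ and an input $x$. A *guard system* for $\mathcal F$ is a sequence of guards $\rho_1,\rho_2,\dots$, of arities $d_1,d_2,\dots$, such that:

- **(G1)** If $f\in\mathcal F$ and $f(x)>0$, then for every $i$ and $z\in\mathcal X^{d_i}$, some box $U\ni f(z)$ has $\rho_i(z,U,x)<\infty$.
- **(G2)** For every $f\in\mathcal F$ and $S\subseteq\mathcal X$, there are $i$ and $z\in S^{d_i}$ with $f(x)\ge-\rho_i(z,U,x)$ for all $x\in S$ and all boxes $U\ni f(z)$.

A guard asserts that if the rewards at $z$ lie in $U$, then the loss at $x$ is at most $\rho(z,U,x)$. Most guards may be wrong. By (G1), none blocks a profitable input forever. By (G2), on any set of inputs, some guard is right after consulting finitely many points of that set.

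The landmarks form a list $\Lambda$, initially empty. Entries at the same location count as different landmarks. Each landmark $z$ has a number $k_z$ of recorded measurements, initially zero, with average $\bar r_z$. At the start of epoch $j$, let $\Lambda_j$ be the current list and let
$$I_j(z)=[\bar r_z-k_z^{-1/4},\ \bar r_z+k_z^{-1/4}],$$
or $I_j(z)=\mathbb R$ if $k_z=0$. For a tuple of landmarks, $I_j(z)$ is the product of these intervals. The score is
$$s_j(x)=\max_{i\le|\Lambda_j|}\ \max_{z\in\Lambda_j^{d_i}}\ \min\{\rho_i(z,U,x):U\supseteq I_j(z)\},\tag{2}$$
where an empty maximum is $1$ and an empty minimum is $\infty$.

> **Algorithm 1: Stop-Loss Abstention.** Instructions marked † apply only in landmark mode.
>
> For epochs $j=1,2,\dots$, with length $N_j=2^j$ and budget $b_j=N_j^{2/3}$:
>
> 1. Set $s_j=g$ in envelope mode, or define $s_j$ by (2) in landmark mode.
> 2. Tile $[-j,j)^n$ by half-open dyadic cubes $Q$ of side $2^{-\lfloor\log_2j\rfloor}$. The bins are the sets $Q\cap\{s_j=i\}$ with $i\le j$. Open every bin and set its total to $0$.
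> 3. On each of the next $N_j$ steps:
>    - † If some landmarks $z$ have not been probed in this epoch and satisfy $\|x_t-z\|\le2^{-k_z}$, commit and record $r_t$ for each of them. This step is a *probe*.
>    - Otherwise, if $x_t$ lies in an open bin, make an *ordinary commit*. Add $r_t$ to the bin's total, and close the bin if the total is below $-b_j$. † If $r_t<-2j$, append $x_t$ to $\Lambda$.
>    - Otherwise, abstain.

**Theorem 4 (Main result).**

*(a) A class of rewards is learnable in expectation if and only if it has an envelope.*

*(b) Let $\mathcal F$ be regular and let the noise be Gaussian. Then the following are equivalent: $\mathcal F$ is learnable almost surely; $\mathcal F$ is learnable in probability; $\mathcal F$ has no lure tree.*

*In both parts, Algorithm 1 learns the class whenever it is learnable. In (b), its largest single-step regret up to time $T$ is $O(\log T)$ almost surely.*

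The positive statements hold for all subgaussian noise, and the algorithm uses neither $\sigma$ nor $T$.

A general envelope need not resemble a distance. However, if the assumption is insensitive to small shifts of the input, the OOD measure $\|x\|$ of Liaw and Plaut loses no generality.

**Corollary 5 (Distance suffices).** *Suppose $\mathcal F$ contains the constant $1$, and that for each $f\in\mathcal F$ it contains $f(\cdot-\xi)$ for all sufficiently small $\xi$. Then $\mathcal F$ is learnable in expectation if and only if there is one nondecreasing $\varphi:[0,\infty)\to[1,\infty)$ such that each $f\in\mathcal F$ satisfies $f(x)\ge-C_f\,\varphi(\|x\|)$ for some constant $C_f$ and all $x$.*

Many safety assumptions only limit how bad the reward can be. Call a regular class *one-sided* if, whenever it contains $f$, it contains every locally Lipschitz reward $f'\ge f$. For these classes, ignoring rare events gains nothing.

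**Corollary 6 (One-sided assumptions).** *Under Gaussian noise, the three notions of learnability coincide for one-sided classes. Each holds exactly when there is an envelope.*

For other classes the notions can differ.

**Proposition 7 (Examples).** *Under Gaussian noise, the following holds.*

| Class of rewards | Learnable in expectation | Learnable almost surely |
|---|---|---|
| Lipschitz with unknown constant, or polynomial | yes | yes |
| Locally Lipschitz, nonincreasing function of $\lVert x\rVert$ | no | yes |
| Concave, $n=1$ | no | yes |
| Concave, $n\ge2$ | no | no |
| Real-analytic | no | no |

*Moreover, there is a countable class that is not learnable in expectation.*

The hard instances for the table all have $f(\mathbf 0)=1$, so they also satisfy Liaw and Plaut's assumption that committing is profitable at the origin.

## 6 PROOF SKETCH

The negative directions of Theorem 4 are Theorems 1 and 3. Here we outline the positive directions, with full proofs in Appendix A. Epoch $j$ has at most $K_j=j(2j^2)^n$ bins, which is polynomial in $j$, while its length is exponential in $j$.

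**Lemma 8 (Regret under an envelope).** *If $g$ is an envelope for $\mathcal F$, then envelope mode achieves $\mathbb E[\mathrm{Reg}(T)]=o(T)$ for all $f\in\mathcal F$ and all $\nu$.*

*Proof idea.* A bin with nonnegative mean is unlikely to close, and a bin with negative mean costs about $b_j$. So the agent nearly matches the best policy that is constant on bins. By martingale convergence, that policy approaches the optimal one. □

The main step for part (b) converts the absence of a tree into an object the agent can use.

**Lemma 9 (Trees or guards).** *Every regular class has a lure tree or a guard system.*

*Proof idea.* Nature proposes a point and describes a lure with increasing precision, and the agent decides when it has heard enough. Nature must also reveal the true reward one digit at a time, so any false promise is exposed after finitely many turns. This makes the game determined. A winning strategy for Nature gives a tree. A winning strategy for the agent gives one guard for each discrete record of a finite play. □

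For the remaining lemmas, run landmark mode with a guard system for a regular class $\mathcal F$, and fix $f\in\mathcal F$ and $\nu$. Call a bin *clean* if its cube lies in $\{f>0\}$. Let $M_j$ be the part of $\{f>0\}$ outside the clean bins of epoch $j$.

**Lemma 10 (The good event).** *With probability one, the following event $\mathcal G$ holds.*

1. *For all large $j$, we have $|\eta_t|\le j$ throughout epoch $j$.*
2. *For all large $j$ and every bin of epoch $j$, each partial sum of the noise over its ordinary commits has absolute value at most $b_j$.*
3. *For all large $j$, at most $N_j\nu(M_j)+b_j$ inputs of epoch $j$ lie in $M_j$.*
4. *For each landmark $z$, the interval $I_j(z)$ contains $f(z)$ for all large $j$, and its length tends to $0$.*

*Proof idea.* Apply concentration and Borel–Cantelli. Probes approach their landmark geometrically, so the interval width eventually dominates the bias, whatever the local Lipschitz constant is. □

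**Lemma 11 (Finitely many landmarks).** *On $\mathcal G$, only finitely many landmarks are created.*

*Proof idea.* Otherwise, apply (G2) to the set of all landmarks. The correct guard for this set eventually enters (2), and it then prevents further landmarks. □

**Lemma 12 (Pathwise regret).** *On $\mathcal G$, we have $\mathrm{Reg}(T)=o(T)$, and the largest single-step regret up to time $T$ is $O(\log T)$.*

*Proof idea.* Only finitely many guards are ever consulted. By (G1), each profitable input eventually lies in a clean bin. Clean bins stay open, and the other bins cost $o(N_j)$ in total. □

## 7 CONCLUSION

We determined how far Lipschitz continuity can be relaxed in the abstention model. For sublinear expected regret, its only essential role is to supply an envelope. For almost sure regret, the agent can also exploit structure revealed by its losses, provided the class has no lure tree. Several questions remain.

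**We give no rates.** For Lipschitz rewards, the bound of Liaw and Plaut is more informative than Lemma 8. The best almost sure rates for radially decreasing rewards are open.

**Part (b) needs regularity.** Probing uses local Lipschitz continuity to produce confidence intervals. We do not know whether lure trees are the only obstruction for merely continuous rewards. The guards also come from a determinacy theorem, so we make no claim about computation.

**The input distribution is unrestricted.** Proposition 2 shows that a known, light-tailed distribution can remain hard. A characterization for each individual $\nu$ is open.

**Broader impact.** Concavity, monotonicity and analyticity can look like adequate grounds for exploring carefully. When losses are unbounded, none of them alone controls expected regret. An almost sure guarantee should also be read with care, since it permits finitely many very large losses.

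## A PROOF OF MAIN RESULT

### A.1 Proof notation

Let $R_j$ be the regret incurred in epoch $j$. If step $T$ lies in epoch $J$, then $\sum_{j\le J}N_j\le2T$ and $\mathrm{Reg}(T)\le\sum_{j\le J}R_j$. It therefore suffices to prove $R_j=o(N_j)$, in expectation or pathwise as appropriate.

We use the standard facts that analytic sets are universally measurable, that coanalytic sets are closed under countable unions, and that universally measurable maps are closed under composition. We also use the following theorem.

**Fact (Gale and Stewart, 1953; Bousquet et al., 2021, Theorems A.1 and B.1).** *Two players alternate moves forever. The first moves in a Polish space and the second in a countable set. Suppose the set $W$ of plays won by the second player is coanalytic, and every play in $W$ has a finite prefix all of whose extensions lie in $W$. Then either the first player has a winning strategy, or the second has a universally measurable winning strategy.*

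### A.2 Proof of Lemma 8

Let $C=C_f$. Fix epoch $j$, number its steps $1,\dots,N_j$, and fix a bin $B$. On $B$ we have $|f|\le Cj$. The variables
$$W_t=\mathbf 1[x_t\in B]\,(f(x_t)+\eta_t)$$
are i.i.d., with mean $\mu_B=\int_Bf\,d\nu$ and variance at most $V=(Cj)^2+\sigma^2$. Let $Z_t=W_1+\dots+W_t$ and $Z_0=0$.

The bin is open at step $t$ exactly when $Z_0,\dots,Z_{t-1}\ge-b_j$, an event independent of $x_t$. Let $O\ge1$ be the number of steps at which it is open. The expected reward collected in $B$ is then $\mu_B\mathbb E[O]$.

By Kolmogorov's inequality, $\max_t|Z_t-t\mu_B|\le b_j$ with probability at least $1-VN_j^{-1/3}$. On this event there are two cases.

- If $\mu_B\ge0$, the bin never closes, so $O=N_j$.
- If $\mu_B<0$, then $Z_{O-1}\ge-b_j$ gives $(O-1)\mu_B\ge-2b_j$.

In both cases $N_j(\mu_B)_+-\mu_BO\le2b_j+Cj$. Off the event, this quantity is at most $N_jCj$. Summing over bins,
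$$\mathbb E[R_j]\le N_j\Big(\int f_+\,d\nu-\sum_B(\mu_B)_+\Big)+K_j\big(2b_j+Cj+CjVN_j^{2/3}\big).$$
The second term is $o(N_j)$.

For the first term, fix $q\in\mathbb N$ and let $D_q=[-q,q)^n\cap\{g\le q\}$. For $j\ge q$, the bins inside $D_q$ form a refining sequence of finite partitions of $D_q$. Together they generate a $\sigma$-field that contains all relatively Borel subsets of $D_q$. Since $f$ is bounded on $D_q$, martingale convergence in $L^1$ gives
$$\sum_{B\subseteq D_q}(\mu_B)_+\longrightarrow\int_{D_q}f_+\,d\nu .$$
The sets $D_q$ increase to $\{g<\infty\}$, and $f_+$ vanishes elsewhere. Hence $\liminf_j\sum_B(\mu_B)_+\ge\int f_+\,d\nu$, and $\mathbb E[R_j]=o(N_j)$. ∎

### A.3 Proof of Lemma 9

The map $(\theta,x)\mapsto f_\theta(x)$ is jointly continuous. We write $z_{<k}=(z_1,\dots,z_{k-1})$.

**Part 1: The game.** Play is divided into rounds $k=1,2,\dots$, and each round into turns $\ell=1,2,\dots$.

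In turn $\ell$ of round $k$, Nature names a digit $c_{k,\ell}\in\mathbb N$ and a vector $v_{k,\ell}\in\mathbb Q^{k-1}$. In the first turn of the round it also names a point $z_k\in\mathcal X$, a digit $a_k\in\mathbb N$ and a rational $\gamma_k>0$. The agent answers each turn with *wait* or *accept*. Accepting ends the round, and we then set $\ell_k=\ell$. A round may last forever.

Nature's move in turn $\ell$ of round $k$ is *legal* if both of the following hold.

- **(P1)** Some $\alpha\in\mathbb N^{\mathbb N}$ beginning with $c_{k,1},\dots,c_{k,\ell}$ satisfies $f_\alpha(z_k)\ge\gamma_k$ and $\|f_\alpha(z_{<k})-v_{k,i}\|_\infty\le1/i$ for all $i\le\ell$.
- **(P2)** Some $\theta\in\mathbb N^{\mathbb N}$ beginning with $a_1,\dots,a_k$ satisfies $f_\theta(z_i)\le-\ell_i$ and $\|f_\theta(z_{<i})-v_{i,\ell_i}\|_\infty\le1/\ell_i$ for all $i<k$.

The agent wins exactly when Nature makes an illegal move at some time. Thus every win for the agent is decided by a finite prefix.

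Encode each of Nature's moves in $\mathcal X\times\mathbb N$, with the integer coding all its discrete data. The point is ignored except in the first turn of a round, and we set ignored points to $\mathbf 0$ when constructing plays. Fix all discrete data up to a given move. The tuples of points that make this move legal form the projection of a closed set along $(\alpha,\theta)$, and hence an analytic set. The agent's winning set is therefore a countable union of coanalytic sets, and the Fact applies.

**Part 2: If Nature wins, there is a lure tree.** Fix a winning strategy for Nature. For $u=(m_1,\dots,m_{k-1})$, let the agent accept in turn $2m_i$ of each round $i<k$, and wait forever in round $k$. Put $z_u=z_k$.

The witnesses for (P1) in round $k$ converge to $\alpha=(c_{k,1},c_{k,2},\dots)$. The inequalities in (P1) are closed conditions, so $h_u=f_\alpha$ satisfies
$$h_u(z_u)\ge\gamma_k>0,\qquad\|h_u(z_{<k})-v_{k,\ell}\|_\infty\le1/\ell\ \text{ for all }\ell.$$

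Now fix $m\in\mathbb N^{\mathbb N}$, and let the agent accept in turn $2m_k$ of every round $k$. The witnesses for (P2) converge to $\theta=(a_1,a_2,\dots)$, so for all $k$,
$$f_\theta(z_k)\le-2m_k,\qquad\|f_\theta(z_{<k})-v_{k,2m_k}\|_\infty\le1/(2m_k).$$
Nature's moves through turn $2m_k$ of round $k$ are the same as in the play that defined $h_k$. The triangle inequality now gives (1) for $f=f_\theta$.

**Part 3: If the agent wins, there is a guard system.** Fix a measurable winning strategy for the agent. An *index* consists of an integer $d\ge0$, the discrete data of $d$ completed rounds, and one further digit $a$. There are countably many indices, and we define one guard of arity $d$ for each.

An index and a tuple $z\in\mathcal X^d$ determine a finite play. Call this pair *live* if the play follows the agent's strategy, all of Nature's moves in it are legal, and (P2) holds for $k=d+1$ with $a_{d+1}=a$.

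If the pair is not live, set $\rho(z,U,x)=1$. If it is live, let $\rho(z,U,x)$ be the least $\ell$ for which the play can be extended by one round such that:

- $z_{d+1}=x$ and $a_{d+1}=a$;
- Nature's moves are legal, and the agent follows its strategy and accepts in turn $\ell$;
- $U=\{v\in\mathbb R^d:\|v-v_{d+1,\ell}\|_\infty<1/\ell\}$.

Set $\rho(z,U,x)=\infty$ if there is no such extension. Only countably many choices of discrete data are involved, so $\rho$ is measurable.

*Verifying (G1).* Pairs that are not live need no argument. For a live pair, suppose $f=f_\alpha$ and $f(x)>0$. Let Nature open round $d+1$ with $x$, $a$ and a rational $\gamma_{d+1}\in(0,f(x)]$. In turn $\ell$, let it name the $\ell$th digit of $\alpha$ and a rational vector at $\|\cdot\|_\infty$-distance less than $1/\ell$ from $f(z)$.

All these moves are legal, so the winning strategy must accept in some turn $\ell$. The corresponding box $U$ contains $f(z)$, and $\rho(z,U,x)\le\ell$.

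*Verifying (G2).* Suppose (G2) fails for $f=f_\theta$ and a set $S$. We construct an infinite legal play that follows the agent's strategy, which is a contradiction.

Suppose $d\ge0$ rounds of such a play have been built. Assume that their points $z$ lie in $S$, that $a_i=\theta_i$ for $i\le d$, and that $f$ satisfies the inequalities of (P2) for all $i\le d$. With $a=\theta_{d+1}$, this gives a live pair. Since (G2) fails, there are $x\in S$ and a box $U\ni f(z)$ with
$$f(x)<-\rho(z,U,x).$$
In particular, $\ell=\rho(z,U,x)$ is finite. Append a round that attains this value. Then $f(x)<-\ell$ and $\|f(z)-v_{d+1,\ell}\|_\infty<1/\ell$, so the assumptions hold for $d+1$ rounds. This completes the induction. ∎

### A.4 Proof of Lemma 10

Item 1 is trivial if $\sigma=0$. Otherwise it fails in epoch $j$ with probability at most $2^{j+1}e^{-j^2/(2\sigma^2)}$.

For items 2 and 3, condition on the history before epoch $j$. This fixes the bins and the set $M_j$. Whether step $t$ is an ordinary commit in a given bin is decided before $\eta_t$ is drawn. So the noise total in each bin is a martingale with final variance at most $\sigma^2N_j$. By Doob's maximal inequality, item 2 fails with probability at most $K_j\sigma^2N_j^{-1/3}$. By Chebyshev's inequality, item 3 fails with probability at most $N_j^{-1/3}$. All three failure bounds are summable, so Borel–Cantelli gives items 1–3.

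For item 4, note that almost surely every input lies in the support of $\nu$, and every ball of positive measure with rational center and radius is visited infinitely often. Hence every neighborhood of every landmark is visited infinitely often. Each landmark therefore receives infinitely many probes.

Fix a position in the list of landmarks, and let $z$ be the landmark there if one is ever created. The decision to probe $z$ at step $t$ precedes $\eta_t$. So the noise values at its probes, padded with fresh noise if necessary, form an i.i.d. sequence. By the subgaussian tail bound and Borel–Cantelli, the average of the first $k$ values is $O(\sqrt{\ln k/k})$ almost surely.

Let $L_z$ be a Lipschitz constant for $f$ on the closed unit ball around $z$. Successive probes lie within distances $1,\frac12,\frac14,\dots$ of $z$, so they bias the average by at most $2L_z/k$. Both errors are $o(k^{-1/4})$. Intersecting over the countably many positions gives item 4. ∎

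### A.5 Proof of Lemma 11

Fix an outcome in $\mathcal G$, and suppose infinitely many landmarks are created. Let $S$ be the set of their locations, and take $i$ and $z\in S^{d_i}$ from (G2). Identify each coordinate of $z$ with a landmark at that location.

For all large $j$, we have $i\le|\Lambda_j|$, $z\in\Lambda_j^{d_i}$ and $f(z)\in I_j(z)$, and also $|\eta_t|\le j$ throughout epoch $j$. Epochs are finite, so some input $x_t$ becomes a landmark in such an epoch.

This input lies in a bin, so $s_j(x_t)\le j$. By (2), some box $U\supseteq I_j(z)$ has $\rho_i(z,U,x_t)\le j$. Since $x_t\in S$ and $f(z)\in U$, (G2) gives $f(x_t)\ge-j$. Hence $r_t\ge-2j$, which contradicts the rule for creating landmarks. ∎

### A.6 Proof of Lemma 12

Fix an outcome in $\mathcal G$. By Lemma 11, $\Lambda_j$ eventually equals a fixed finite list $\Lambda$.

**Part 1: Profitable inputs become trusted.** Suppose $f(x)>0$. Only finitely many pairs $(i,z)$ occur in (2). For each of them, (G1) gives a box $U\ni f(z)$ with $\rho_i(z,U,x)<\infty$. Since $U$ is open, item 4 gives $I_j(z)\subseteq U$ for all large $j$. Thus $s_j(x)$ is eventually bounded by a constant, and so is eventually at most $j$.

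By continuity of $f$, the cube containing $x$ eventually lies in $\{f>0\}$. Hence $x\notin M_j$ for all large $j$. Dominated convergence gives $\nu(M_j)\to0$.

**Part 2: Regret in a late epoch.** Take $j$ large enough that items 1–3 hold and no further landmark is created. We divide the steps of epoch $j$ into three groups.

- *Probes.* There are at most $|\Lambda|$ of them. Each lies within distance $1$ of a landmark, so its regret is at most a constant $C$ that does not depend on $j$.
- *Other steps in clean bins.* The total of a clean bin is at least its noise total, which is at least $-b_j$. So the bin never closes, and these steps have zero regret.
- *All remaining steps.* By item 3, their terms $f(x_t)_+$ sum to at most $N_j\nu(M_j)+b_j$. Every ordinary commit has $r_t\ge-2j$, so each bin ends with a total of at least $-b_j-2j$. By item 2, the values $f(x_t)$ over its ordinary commits sum to at least $-2b_j-2j$.

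Combining the three groups,
$$R_j\le C|\Lambda|+N_j\nu(M_j)+b_j+K_j(2b_j+2j)=o(N_j).$$

Finally, an ordinary commit in a late epoch has $f(x_t)=r_t-\eta_t\ge-3j$, where $j\le\log_2(t+1)$. Probes and abstentions have bounded regret, and there are finitely many earlier steps. So the largest single-step regret up to time $T$ is $O(\log T)$. ∎

### A.7 Proof of Theorem 4

For (a), Lemma 8 gives sufficiency, and Theorem 1 with $\Phi(T)=T$ gives necessity.

For (b), almost sure learnability implies learnability in probability. By Theorem 3 with $\Phi(T)=T$, learnability in probability excludes a lure tree. If there is no lure tree, Lemma 9 supplies a guard system. Lemmas 10–12 then give almost sure learnability and the single-step bound. ∎

## B PROOFS OF THE CONSEQUENCES

### B.1 Proof of Corollary 5

If $\varphi$ exists, then $\lceil\varphi(\|x\|)\rceil$ is an envelope. Conversely, let $g$ be an envelope. It is finite everywhere because $1\in\mathcal F$. Choose increasing positive integers $G(k)$ such that the set $\{x:\|x\|\le k+1,\ g(x)>G(k)\}$ has Lebesgue measure at most $2^{-k}$.

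Fix $f\in\mathcal F$ and any points $z_k$ with $\|z_k\|\le k$. By Borel–Cantelli, almost every $\xi$ in the unit ball satisfies $g(z_k+\xi)\le G(k)$ for all large $k$. Choose such a $\xi$ small enough that $f'=f(\cdot-\xi)\in\mathcal F$. Then for all large $k$,
$$f(z_k)=f'(z_k+\xi)\ge-C_{f'}G(k)\ge-kG(k).$$

The points $z_k$ were arbitrary. Hence there is $k_0$ such that, for all $k\ge k_0$, we have $f\ge-kG(k)$ on the ball of radius $k$. Take $\varphi(R)=kG(k)$ with $k=\lfloor R\rfloor+1$, and $C_f=k_0G(k_0)$. ∎

### B.2 Proof of Corollary 6

Learnability in expectation implies learnability in probability by Markov's inequality. By Theorem 4, it remains to show that a one-sided class with no envelope has a lure tree.

Call a subset of $\mathcal F$ *tame* if it has a finite-valued envelope. A countable union of tame sets is tame. Indeed, given envelopes $g_i$, the function $g(x)=\max_{i\le1+\|x\|}g_i(x)$ dominates each $g_i$ outside a ball, and every member of $\mathcal F$ is bounded on balls.

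For a finite string $a$, let $\mathcal F_a=\{f_\theta:\theta\text{ extends }a\}$. Call $a$ *wild* if $\mathcal F_a$ is not tame. The empty string is wild.

**Claim.** *If $a$ is wild and $R>0$, there is a point $z$ with $\|z\|>R$ such that, for every $m\in\mathbb N$, some wild proper extension $a'$ of $a$ has $f(z)<-m$ for all $f\in\mathcal F_{a'}$.*

To prove this, let $\Theta$ be the set of $\theta$ that extend $a$ and have only wild prefixes. The set $\mathcal F_a$ is covered by $\{f_\theta:\theta\in\Theta\}$ and countably many tame sets. So $\{f_\theta:\theta\in\Theta\}$ is not tame.

The function $w(x)=\sup_{\theta\in\Theta}(-f_\theta(x))$ is lower semicontinuous, hence Borel. If it were finite outside the ball of radius $R$, we would obtain a finite envelope for $\{f_\theta:\theta\in\Theta\}$ by taking $\max\{1,\lceil w\rceil\}$ outside the ball and $1$ inside. Hence $w(z)=\infty$ for some $z$ with $\|z\|>R$. Given $m$, choose $\theta\in\Theta$ with $f_\theta(z)<-m$. By continuity, a long enough prefix of $\theta$ serves as $a'$. This proves the claim.

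Apply the claim recursively, starting from the empty string. This attaches a wild string $a_u$ and a point $z_u$ to each node $u$, with $\|z_k\|>\|z_{k-1}\|+2$ along every branch. Along the branch $m$, the strings increase to some $\theta$ with $f_\theta(z_k)<-m_k$ for all $k$. For $k\le\infty$, define
$$\psi_k(x)=1-\sum_{i<k}(m_i+1)\,(1-\|x-z_i\|)_+ .$$

At $u=(m_1,\dots,m_{k-1})$, choose any $f'_u\in\mathcal F_{a_u}$ and set $h_u=\max\{f'_u,\psi_k\}$. For the branch, set $f=\max\{f_\theta,\psi_\infty\}$. These functions lie in $\mathcal F$ because the class is one-sided. We have $h_k(z_k)=1$, $f(z_k)=-m_k$, and $h_k(z_i)=f(z_i)=-m_i$ for $i<k$. Thus (1) holds. ∎

### B.3 Proof of Proposition 7

The classes in the first three rows are Borel subsets of $C(\mathcal X)$ with locally Lipschitz members, so they are regular.

**Lipschitz and polynomial rewards.** The function $\lceil e^{\|x\|}\rceil$ is an envelope. This gives learnability in expectation, hence in probability, and hence almost surely by Theorem 4(b).

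**Radially nonincreasing rewards, and concave rewards on the line.** Both classes contain all the rewards of Proposition 2, so neither is learnable in expectation.

Suppose one of them has a lure tree, and follow the branch $m_k=k$. Since $f$ is locally bounded and $f(z_k)\to-\infty$, we have $\|z_k\|\to\infty$.

In the radial case, choose $k\ge2$ with $\|z_k\|\ge\|z_1\|$. Then $h_k(z_k)\le h_k(z_1)\le-1+1/k<0$, a contradiction.

In the concave case, we may assume by symmetry that a subsequence of $(z_k)$ tends to $+\infty$. Choose $i<j<k$ with $z_i<z_j<z_k$ and $f(z_j)<f(z_i)-2$. By (1), $h_k(z_j)<\min\{0,h_k(z_i)\}$. Concavity then gives $h_k(z_k)<0$, again a contradiction.

So both classes are learnable almost surely.

**Concave rewards for $n\ge2$.** Let $z_k=(k,k^2,0,\dots,0)$, and define the affine function
$$A_k(x)=2kx^{(1)}-x^{(2)}-k^2+1,$$
where $x^{(i)}$ denotes the $i$th coordinate. Then $A_k(z_i)=1-(k-i)^2$. Set
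$$h_k=1-\sum_{i<k}(m_i+1)(A_i)_+,\qquad f=1-\sum_{i\ge1}(m_i+1)(A_i)_+ .$$
The second sum is locally finite, so all these functions are concave rewards. We have $h_k(z_k)=1$, $f(z_k)=-m_k$, and $h_k(z_i)=f(z_i)$ for $i<k$. This is a lure tree. Theorem 3 rules out learnability in probability, and therefore also the other two notions.

**Real-analytic rewards.** Let $z_k=(k,0,\dots,0)$. Choose a real polynomial $p_k$ with $p_k(0)=p_k(k)=0$ and $p_k(i)=\sqrt{m_i+1}$ for $1\le i<k$.

An entire function can take arbitrary prescribed values on the integers (Rudin, 1987, Theorem 15.13). Taking the real part on $\mathbb R$, we obtain a real-analytic $p$ with $p(0)=0$ and $p(i)=\sqrt{m_i+1}$ for all $i\ge1$. Then $h_k(x)=1-p_k(x^{(1)})^2$ and $f(x)=1-p(x^{(1)})^2$ give a lure tree, and Theorem 3 applies as before.

**A countable class.** Let $n=1$. For $q\in\mathbb Q$, set $f_q(x)=\min\{1,\ln|x-q|\}$ for $x\ne q$, and $f_q(q)=0$. Every input has positive reward under some $f_q$, so an envelope $g$ would be finite everywhere.

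By the Baire category theorem, some set $\{g\le k\}$ is dense in an open interval. For a rational $q$ in that interval, $f_q$ is unbounded below on $\{g\le k\}$. This contradicts Definition 1, so the class has no envelope and is not learnable in expectation. ∎
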